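# Deep hedging as insider trading: the exact rate of overlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback controls trained by empirical risk minimization are known to be nearly optimal when data are abundant, and to become anticipative when the network is very large. We determine what happens in between. Consider a fully connected ReLU network with width $m$, any depth $D\ge2$ and $W$ weights. It is used at $T$ dates, sees its previous action, and is trained on $n$ paths. For large width and frequent rebalancing, its optimal in-sample cost converges to the value of an insider who receives information about the future at the rate $TDW\ln m/n$. If the weights have $b$ binary digits, this flow stops after $bW/n$ bits. We also identify all attainable pairs of in-sample and out-of-sample costs. The result holds for general continuous markets and bounded path-dependent costs. It gives a necessary and sufficient sample size for consistency, and closed formulas for overlearned Sharpe ratios and growth rates.

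## 1 Introduction

A standard numerical approach to hedging and investment represents the decision rule by a neural network and minimizes its average cost over a set of market scenarios [10, 7]. In the form used for deep hedging [7], the network observes the market and its own previous position, and returns the next position.

Reppen and Soner [19] analyze this procedure as empirical risk minimization and describe two extremes. For a fixed network and a growing training set, the in-sample and out-of-sample costs merge. For a fixed training set and a growing network, the trained control recognizes each scenario and acts on its future. Its in-sample cost then falls to that of a fully anticipative investor. They call this *overlearning*, observe numerically that it comes in degrees, and ask how it depends on the dimension. Behind this is a basic question: given the market, the network and the number of scenarios, how much of the future does the trained control see, and what does that cost out of sample?

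We answer this question for wide networks and frequent rebalancing. Normalize the maturity to one, and let $r$ be the limit of $TDW\ln m/n$. Theorem 5.1 shows that the optimal in-sample cost converges to the value of a new control problem. In it, an insider chooses what to be told about the future, but may receive at most $rs$ nats by time $s$. Finite precision of the weights puts a cap on this budget. The two extremes of [19] correspond to zero and unlimited budgets.

The theorem also describes fresh data. A network can perform like an anticipative control on the training set, and like an adapted control elsewhere, exactly when the relative entropy between the two stays within the budget at all times. For a well-posed problem in which foresight has value, training with real weights is therefore consistent if and only if $n\gg TDW\ln m$. In a market with true Sharpe ratio $\vartheta$, the optimized backtest shows $\sqrt{\vartheta^2+2r}$. In this regime the input dimension matters only through the number of weights.

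The effect is a dynamic one. The pseudo-dimension of the network is $O(DW\ln m)$ [4], which is $O(n/T)$ for finite $r$. So the network could not overfit a one-period problem with $n$ samples. Through feedback, however, an arbitrarily small perturbation of the position can carry a number from one date to the next. Each pass magnifies it by nearly $m^D$ and exposes new digits of the weights. We prove that all these digits can be converted into information about the future, without loss at the leading order.

Generalization estimates for trained controls are proved in [13, 12, 19, 3]. They are upper bounds and do not identify a limit between the two extremes. Koiran and Sontag [15] show that the VC dimension of recurrent networks can grow linearly with the number of steps. For static problems, the memorization capacity of ReLU networks is studied in [5, 4, 25, 24]. Closest in spirit are Harel et al. [11], who find the limiting test error of smallest interpolating binary networks, and Zhu and Srebro [26], who find the worst-case limiting error of description-length rules. Neither involves a flow of information. The link between information and trading gains goes back to Kelly [14]; see [18, 1, 17]. Our budget is measured by the directed information of Massey [16], as in source coding with feedforward [22, 21].

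The proofs borrow several ideas. The upper bound uses the counting of sign patterns [5, 4] and the mutual information method [23, 6]. The construction uses digit extraction [5], iterated triangle waves [20], and storage in the weights between two layers [25]. Its analysis is a truncated second moment argument, as for the generalized random energy model [8], combined with concentration as in [9].

Sections 2–4 describe the model and the training problem. Section 5 states the main theorem and gives examples. Section 6 proves that no network exceeds the budget, and Section 7 constructs networks that exhaust it. Section 8 discusses the scope of the result.

## 2 Notation and Conventions

The restriction of a path $y$ to $[0,s]$ is $y_{(s)}$. We write $y^1$ for the first coordinate of a vector and $e_1$ for the first unit vector. Limits are taken as $n\to\infty$ unless stated otherwise.

Relative entropy $H(\cdot|\cdot)$ and mutual information $I$ are measured in nats. We use the chain rule, data processing, joint convexity, Pinsker's inequality, and
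$$
\mathbb E_Q f\le H(Q|\Lambda)+\ln \mathbb E_\Lambda e^f. \tag{2.1}
$$
We also use McDiarmid's inequality. If changing one of $\nu$ independent arguments changes a function by at most $c/\nu$, then each of its tails at distance $x$ from its mean is at most $\exp(-2\nu x^2/c^2)$.

The *triangle wave* is $\tau(y):=\operatorname{dist}(y,2\mathbb Z)$. Put $\chi_0=1$ and $\chi_i=2(-1)^i$ for $i\ge1$. For every positive integer $j$,
$$
\tau(j\tau(y))=\tau(jy)\quad(y\in\mathbb R),\qquad
\tau(y)=\sum_{i=0}^{j-1}\chi_i\,(y-i)^+\quad(0\le y\le j). \tag{2.2}
$$

## 3 Optimal Controls

### 3.1 Dynamics and Performance

The market is a continuous process $Z=(Z_s)_{s\in[0,1]}$ in $\mathbb R^{d_Z}$, with law $P$. Actions lie in $\mathcal A=[-1,1]^{d_A}$. A *step control* is a right-continuous $\alpha:[0,1]\to\mathcal A$ that changes only at multiples of $1/T$ in $[0,1)$, for some power of two $T$. Along a market path $z$, its state and cost are
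$$
x_s=\int_0^s\psi(u,z_u,x_u,\alpha_u)\,du+\int_0^s\sigma(\alpha_u)\,dz_u,
\qquad \ell(\alpha,z):=\varphi(x,z).
$$
The second integral is a finite sum. Trading gains, logarithmic wealth, inventory and running costs are states of this form.

**Assumption 3.1 (Regularity).** The function $\psi$ is bounded and Lipschitz, and $\sigma$ is Lipschitz. The function $\varphi$ is bounded, Borel, and Lipschitz in the path $x$, uniformly in $z$. For $0<s<s'\le1$, the pair $(Z^1_s,Z^1_{s'})$ has a Lebesgue density.

No Markov or semimartingale property is required. By Gronwall's inequality, controls on the grid of mesh $1/T$ satisfy
$$
|\ell(\alpha,z)-\ell(\alpha',z)|\le C(1+T\|z\|_\infty)\,\|\alpha-\alpha'\|_\infty. \tag{3.1}
$$
Since $\ell$ is bounded, changing all actions by at most $T^{-2}$ has a vanishing effect as $T\to\infty$. This holds for expected and empirical costs, uniformly over controls. Likewise, for fixed $\alpha$ and $z$, we have $\ell(\alpha\mathbf 1_{[\delta,1]},z)\to\ell(\alpha,z)$ as $\delta\downarrow0$.

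### 3.2 Adapted and Anticipative Controls

A *control law* $Q$ is a joint law of $(Z,A)$, where $Z$ has law $P$ and $A$ is a random step control on a deterministic grid. Let $Q_s$ be the law of $(Z,A_{(s)})$, which includes the whole market path. A control law $\Lambda$ is *adapted* if, for every $s$, the conditional law of $A_{(s)}$ given $Z$ depends only on $Z_{(s)}$. The adapted and anticipative values are
$$
v^*:=\inf_{\Lambda\text{ adapted}}\mathbb E_\Lambda\ell,\qquad v^*_{nt}:=\inf_Q\mathbb E_Q\ell.
$$
The information about the future that $Q$ has received by time $s$ is
$$
I_s(Q):=\sum_{u\le s}I\big(A_u;Z\,\big|\,Z_{(u)},\text{ actions before }u\big),
$$
where $u$ runs over the grid. It vanishes for all $s$ exactly when $Q$ is adapted.

### 3.3 The Insider's Problem

Let $R:(0,1]\to[0,\infty)$ be a nondecreasing budget. The insider's value is
$$
v_{ins}(R):=\inf\{\mathbb E_Q\ell\ :\ I_s(Q)\le R(s)\text{ for all }s\in(0,1]\}.
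$$
To describe out-of-sample costs as well, set
$$
\mathcal K(R):=\{(Q,\Lambda)\ :\ \Lambda\text{ adapted},\ H(Q_s|\Lambda_s)\le R(s)\text{ for all }s\in(0,1]\},
$$
$$
\mathcal C(R):=\text{closure of }\{(\mathbb E_Q\ell,\mathbb E_\Lambda\ell):(Q,\Lambda)\in\mathcal K(R)\}.
$$
Mixtures of adapted laws are adapted. Hence $\mathcal C(R)\subset\mathbb R^2$ is convex and compact.

Let $\bar q_u$ and $\lambda_u$ be the conditional laws of $A_u$, given $Z_{(u)}$ and the earlier actions, under $Q$ and an adapted $\Lambda$ respectively. The chain rule gives
$$
H(Q_s|\Lambda_s)=I_s(Q)+\sum_{u\le s}\mathbb E_QH(\bar q_u|\lambda_u).
$$
The choice $\lambda_u=\bar q_u$ removes the last sum for all $s$ at once. Therefore $v_{ins}(R)$ is the smallest first coordinate in $\mathcal C(R)$.

## 4 Dynamic Deep Empirical Risk Minimization

Let $T$ be a power of two. At the dates $t=0,\dots,T-1$, a network $a$ chooses the position to be held from time $t/T$:
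$$
A_t=a(t,Z_{t/T},\Xi_t,A_{t-1},S_t),\qquad A_{-1}=0.
$$
We denote the resulting step control by $A^a$. There are two optional inputs.

* The vector $S_t$ has fixed dimension. It is affine in the past actions, with coefficients that are Borel functions of $Z_{(t/T)}$. Wealth, inventory and past prices are examples.
* The vector $\Xi_t$ is uniform on $[0,1]^d$, and the process $\Xi$ is independent of $Z$. It models uninformative features, like those in the experiments of [19]. We allow $d=0$ as well as $d\to\infty$.

The *hypothesis space* $\mathcal N_n$ consists of all fully connected ReLU networks with $D$ hidden layers of width $m$, whose output is clipped coordinatewise to $\mathcal A$. Let $W$ be the number of weights, including biases. Each weight is a multiple of $2^{-b}$ with absolute value at most $\bar w$. The case $b=\infty$ means real weights, and then $\bar w=\infty$ is allowed. Arithmetic is exact.

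The training set consists of $n$ independent copies $(Z^{(i)},\Xi^{(i)})$ of $(Z,\Xi)$. The in-sample cost, the out-of-sample cost and the trained value are
$$
L_n(a):=\frac1n\sum_{i=1}^n\ell(A^{a,(i)},Z^{(i)}),\qquad v(a):=\mathbb E\,\ell(A^a,Z),\qquad V_n^*:=\inf_{a\in\mathcal N_n}L_n(a).
$$
Both costs are continuous in the weights. Suprema may thus be taken over a countable dense set of networks, which settles questions of measurability.

**Assumption 4.1 (Scaling).** The quantities $m,D,T,d,b,\bar w$ depend on $n$, with $D\ge2$ and
$$
m,T\to\infty,\quad \ln(DT)=o(\ln m),\quad \ln(1+d)=O(\ln m),\quad \ln\bar w/\ln m\to\infty.
$$
Either $b=\infty$ or $b/\ln\bar w\to\infty$. The limits
$$
r:=\lim\frac{TDW\ln m}{n},\qquad \bar r:=\lim\frac{bW\ln2}{n}
$$
exist in $[0,\infty]$, and at least one is finite.

The depth may stay fixed. The assumption implies $W\sim dm+(D-1)m^2$ and $W\ln m=o(n)$. From now on both assumptions are in force, and
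$$
R(s):=\min\{rs,\bar r\},\qquad 0<s\le1.
$$

## 5 Overlearning

The following theorem is proved in Sections 6 and 7.

**Theorem 5.1.** *The random set $\{(L_n(a),v(a)):a\in\mathcal N_n\}$ converges in probability to $\mathcal C(R)$ in the Hausdorff distance. In particular,*
$$
V_n^*\longrightarrow v_{ins}(R)\quad\text{in probability}.
$$

Call $a_n$ a *trained network* if $L_n(a_n)-V_n^*\to0$ in probability. By the theorem, its out-of-sample cost approaches the interval $\{y:(v_{ins}(R),y)\in\mathcal C(R)\}$. Every point of this interval is the limit for some sequence of trained networks.

We say that the problem is *well posed* if there is a function $\ell^*$ such that $\ell(A,Z)-\ell^*(Z)\to0$ in probability along every minimizing sequence of adapted laws.

**Corollary 5.2.** *Let $a_n$ be trained networks.*

1. *If $R(1)=0$, then $V_n^*$ and $v(a_n)$ converge to $v^*$ in probability.*
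2. *If $R(1)>0$ and $v^*_{nt}<v^*$, then $v_{ins}(R)<v^*$. If the problem is also well posed, there is $c>0$ such that $\mathbb P(v(a_n)\ge v^*+c)\to1$.*

*Proof.* If $R(1)=0$, then $\mathcal C(R)$ is a segment of the diagonal with lower end $(v^*,v^*)$. This proves the first claim.

For the second, choose a law $Q^0$ with cost below $v^*$ that has finitely many action values and vanishes on some $[0,\delta)$. Let $\Lambda^0$ choose uniformly, and independently of $Z$, among the action paths of $Q^0$. Then $H(Q^0_s|\Lambda^0_s)$ is bounded, and is zero for $s<\delta$. So there is $\gamma>0$ such that
$$
\big(\gamma Q^0+(1-\gamma)\Lambda,\ \gamma\Lambda^0+(1-\gamma)\Lambda\big)\in\mathcal K(R)
$$
for every adapted $\Lambda$. Minimizing over $\Lambda$ gives $v_{ins}(R)<v^*$.

Suppose now that $(Q^N,\Lambda^N)\in\mathcal K(R)$ and $\mathbb E_{\Lambda^N}\ell\to v^*$. By (2.1), every event $E$ satisfies
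$$
Q^N(E)\le\frac{R(1)+\ln2}{\ln(1/\Lambda^N(E))}.
$$
By well-posedness, $\ell-\ell^*\to0$ in $Q^N$-probability. Both laws have the marginal $P$, so $\mathbb E_{Q^N}\ell\to v^*$. Hence $(v_{ins}(R),v^*)\notin\mathcal C(R)$. Second coordinates in $\mathcal C(R)$ are at least $v^*$, and compactness completes the proof. ∎

### 5.1 Examples

Let $Z_s=\vartheta s+B_s$, where $B$ is a Brownian motion and $\vartheta\ge0$. Suppose $R(1)>0$ and put
$$
\Sigma:=\sqrt{\vartheta^2+2R(1)}.
$$
The rewards below are unbounded, so we apply Theorem 5.1 after truncating them at $\pm c$. They are uniformly sub-Gaussian under adapted laws. By (2.1), their second moments are bounded over $\mathcal K(R)$. Truncation therefore changes the stated limits by $O(1/c)$.

**Example 5.3 (Sharpe ratio of a backtest).** The reward is $\int_0^1A\,dZ$ with $|A|\le1$. Its adapted optimum is $\vartheta$. We claim that the trained value tends to $\Sigma$.

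For any $\bar a>0$, the stochastic exponential of $\int(\bar aA-\vartheta)\,dB$ has mean one under an adapted law. Since $\mathbb E_QB_1=0$, inequality (2.1) gives
$$
\mathbb E_Q\Big[\bar a\int_0^1A\,dZ-\frac{\bar a^2}2\int_0^1A^2ds\Big]\le\frac{\vartheta^2}2+R(1). \tag{5.1}
$$
With $\bar a=\Sigma$, this bounds the expected reward by $\Sigma$.

For the converse, take a grid of mesh $h$, and hold $A=0$ on its first interval. On each later interval let $A=\pm1$. Under $\Lambda$ the signs are independent, with probabilities $\lambda_\pm=(1\pm\vartheta/\Sigma)/2$. Under $Q$ their probabilities given $Z$ are proportional to $\lambda_\pm\exp(\pm\Sigma\Delta B)$, where $\Delta B$ is the coming increment. A Taylor expansion shows that each interval adds
$$
\tfrac12\Sigma^2(1-\vartheta^2/\Sigma^2)h+o(h)=R(1)h+o(h)
$$
to the relative entropy, and $\Sigma h+o(h)$ to the expected reward. We have $sR(1)\le R(s)$, and mixing $Q$ slightly with $\Lambda$ absorbs the error terms. Letting $h\downarrow0$ proves the claim. Networks that realize these pairs earn $\Sigma$ in sample and $\vartheta^2/\Sigma$ out of sample.

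**Example 5.4 (Merton problem).** The expression inside the expectation in (5.1) is the logarithmic wealth of an investor with leverage $\bar aA$. Suppose $\bar a\ge\Sigma$. The laws above, scaled to leverage $\pm\Sigma$, attain (5.1) in the limit. Hence the trained growth rate tends to
$$
\vartheta^2/2+R(1).
$$
The corresponding networks grow at the rate $\vartheta^2/2-R(1)$ out of sample.

## 6 Complexity Estimates

Let $[A]$ be obtained by rounding each coordinate of $A$ up to a multiple of $T^{-2}$. This rounding is used only in the analysis and is not fed back to the network. Let $G_s(N)$ be the largest number of distinct arrays $([A^{a,(i)}]_{(s)})_{i\le N}$ that $\mathcal N_n$ produces on $N$ paths.

**Lemma 6.1.** *For all $c\ge1$ and $s\in(0,1]$, we have $\limsup n^{-1}\ln G_s(\lceil cn\rceil)\le R(s)$.*

*Proof.* If $\bar r<\infty$, there are at most $(2^{b+1}\bar w+1)^W=\exp(n\bar r+o(n))$ networks. It remains to prove the bound $rs$ when $r<\infty$.

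We use the following form of Warren's theorem [2, Theorem 8.3]. If $f_1,\dots,f_M$ are polynomials of degree at most $g$ in $W\le M$ variables, then $(\mathbf 1\{f_i>0\})_{i\le M}$ takes at most $2(2eMg/W)^W$ values.

Fix $N=\lceil cn\rceil\ge W$ paths. Follow the computation date by date and layer by layer, refining a partition of the weight space. At a hidden layer, split each cell by the signs of the $Nm$ pre-activations. At the output, compare each coordinate with the multiples of $T^{-2}$ in $[-1,1]$. This takes $O(NT^2)$ comparisons and determines both the clipping and the rounded action.

The inputs are affine in the earlier actions. By induction, on each cell all quantities computed so far are polynomials in the weights of degree at most $(D+1)T$. Therefore
$$
\ln G_s(N)\le(sT+1)W\big[D\ln m+(D+1)\ln(CDT^3n/W)\big].
$$
With $x:=TDW\ln m/n\to r$, this gives
$$
\frac1n\ln G_s(N)\le\Big(s+\frac1T\Big)x\Big[1+\frac{2\ln(CD^2T^4\ln m/x)}{\ln m}\Big].
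$$
The right side tends to $rs$, because $\ln(DT)=o(\ln m)$ and $x\ln x$ stays bounded. ∎

Let $d_s(a,a')$ be the probability that $[A^a]_{(s)}\ne[A^{a'}]_{(s)}$. Let $\hat d_s(a,a')$ be the frequency of this event on the training set.

**Lemma 6.2.** *Fix $s\in(0,1]$ and $\epsilon>0$.*

1. *For each $\delta>0$ and all large $n$, the space $(\mathcal N_n,d_s)$ has a $\delta$-net with at most $\exp(n(R(s)+\epsilon))$ elements.*
2. *There is $\delta>0$ such that, with probability tending to one, all pairs with $d_s(a,a')\le\delta$ satisfy $\hat d_s(a,a')\le\epsilon$.*

*Proof.* If the first claim fails, there are $M=\lceil\exp(n(R(s)+\epsilon))\rceil$ networks at mutual distances above $\delta$. For a large constant $c$ and $N=\lceil cn\rceil$, we have $M^2e^{-\delta N}<1$. Some $N$ paths then distinguish all these networks, contradicting Lemma 6.1.

For the second claim, add independent paths to obtain $N=\lceil n/\delta\rceil$ in total. Suppose some pair violates the claim. By Markov's inequality, with conditional probability at least $1/2$ this pair disagrees on at most $n+2\delta N\le3\delta N$ of the $N$ paths.

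Given the unordered $N$ paths, there are at most $G_s(N)^2$ disagreement sets, and the training set is a uniformly chosen subset. It meets a fixed set of size at most $3\delta N$ in more than $\epsilon n$ points with probability at most $2^n(3\delta)^{\epsilon n}$. The probability of a violation is thus at most
$$
2\,G_s(N)^2\,2^n(3\delta)^{\epsilon n}.
$$
By Lemma 6.1, this tends to zero for small fixed $\delta$. ∎

**Theorem 6.3.** *In probability, $\sup_{a\in\mathcal N_n}\operatorname{dist}\big((L_n(a),v(a)),\mathcal C(R)\big)\to0$.*

*Proof.* Let $\hat a$ be any network chosen measurably from the training set, and fix a small $\epsilon>0$.

*Step 1: a nearly feasible pair.* Choose $0=s_0<\dots<s_J=1$ such that $R(s_j)\le R(s)+\epsilon$ for $s\in(s_{j-1},s_j]$. Let $\mathcal M_j$ be a $\delta$-net for $d_{s_j}$ as in Lemma 6.2. Project $\hat a$ onto $a_J\in\mathcal M_J$, and successively project $a_{j+1}$ onto $a_j\in\mathcal M_j$ by fixed maps. Then $d_{s_j}(\hat a,a_j)\le J\delta$, and $a_j$ determines $a_1,\dots,a_j$.

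Define a control $\bar A$ that uses the action $[A^{a_j}]$ at grid times in $(s_{j-1},s_j]$, with time zero assigned to $j=1$. Take $\delta$ small and apply Lemma 6.2(2) with $\epsilon/J$. On a fresh path, $\bar A=[A^{\hat a}]$ except with probability $\epsilon$. With probability tending to one, the same equality holds on all but a fraction $\epsilon$ of the training paths.

Let $Q$ be the law of $(Z,\bar A)$ on a uniformly chosen training path. Let $\Lambda$ be its law on a fresh path. Both are averaged over the training set. They are control laws, and $\Lambda$ is adapted. By (3.1), their costs are within $C\epsilon+o(1)$ of $\mathbb EL_n(\hat a)$ and $\mathbb Ev(\hat a)$.

For $s\in(s_{j-1},s_j]$, the control $\bar A_{(s)}$ is a function of $a_j$ and the path. Convexity, data processing and the independence of the training paths give
$$
H(Q_s|\Lambda_s)\le\frac1n\sum_{i=1}^nI\big(a_j;Z^{(i)},\Xi^{(i)}\big)\le\frac1n\ln|\mathcal M_j|\le R(s)+2\epsilon.
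$$

*Step 2: a feasible pair.* We modify $Q$ to obtain a pair in $\mathcal K(R)$. The change in total variation will tend to zero with $\epsilon$, uniformly in $n$.

If $R\equiv0$, replace $Q$ by $\Lambda$ and use Pinsker's inequality. If $r=\infty$ and $\bar r>0$, mix $Q$ with $\Lambda$, giving $\Lambda$ the weight $2\epsilon/\bar r$.

In the remaining case put $u=\sqrt\epsilon$ and $f=dQ_u/d\Lambda_u$. Define $Q'$ by drawing $(Z,A_{(u)})$ from $\Lambda_u$. With probability $\min(f,1)$, continue with the conditional law of $Q$. Otherwise continue with that of $\Lambda$. Then $H(Q'_s|\Lambda_s)=0$ for $s\le u$. For $s>u$, the chain rule and convexity give $H(Q'_s|\Lambda_s)\le H(Q_s|\Lambda_s)$, since $\min(f,1)\le f$. Moreover,
$$
\|Q'-Q\|_{TV}\le\mathbb E_\Lambda(1-f)^+\le\sqrt{(ru+2\epsilon)/2}.
$$
Now mix $Q'$ with $\Lambda$, giving $\Lambda$ the weight $2\epsilon/R(u)=O(\sqrt\epsilon)$. The resulting pair is in $\mathcal K(R)$.

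*Step 3: concentration.* We have shown that the distance from $(\mathbb EL_n(\hat a),\mathbb Ev(\hat a))$ to $\mathcal C(R)$ tends to zero. For a unit vector $(c_1,c_2)$, apply this to a near-maximizer of $c_1L_n+c_2v$. We obtain
$$
\limsup\ \mathbb E\sup_a\,\big(c_1L_n(a)+c_2v(a)\big)\le\max_{(x,y)\in\mathcal C(R)}(c_1x+c_2y).
$$
By McDiarmid's inequality, the supremum concentrates at its mean. Since $\mathcal C(R)$ is convex and all costs are bounded, a finite net of directions completes the proof. ∎

**Remark 6.4 (Regularization by rounding).** Suppose that $S_t$ does not depend on the actions, and that $A_{t-1}$ is rounded to a grid of $m^{O(1)}$ points before it is fed back. On $N$ paths the network is then evaluated within a fixed set of $NTm^{O(1)}$ inputs. One pass of the partition argument gives $\ln G_1(\lceil cn\rceil)=O(DW\ln(mn/W))$. If $n\gg DW\ln m$, the proof above applies with $R\equiv0$, and $\sup|L_n-v|\to0$ over any countable set of weights. Rounding thus removes the factor $T$ from the sample size needed for generalization.

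## 7 Asymptotic Overlearning

It remains to approximate every point of $\mathcal C(R)$ by a network. The network will imitate $\Lambda$ using pseudo-random numbers that depend on the path and on the weights. We then choose the weights so that, on the training set, these numbers produce $Q$.

### 7.1 Finite Targets

Call $(Q,\Lambda)$ *finite* if there are dyadic decision times $0<s_1<\dots<s_J<1$, a finite set $\mathcal A_0$ of dyadic interior points of $\mathcal A$, and a finite-valued $F=F(Z)$, with the following properties.

* The control is zero before $s_1$. From $s_j$ until the next decision it equals some $\alpha_j\in\mathcal A_0$.
* Under $\Lambda$, the conditional probabilities $\lambda_j$ of $\alpha_j$ are positive dyadic numbers. They depend only on the earlier decisions and on finitely many *observations* at dyadic times in $(0,s_j]$. An observation at time $u$ is the cell of $Z_u$ in a finite grid with dyadic endpoints. All observations are functions of $F$.
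* Under $Q$, the conditional probabilities $q_j$ of $\alpha_j$ are positive and depend only on the earlier decisions and on $F$.

Write $H_j:=H(Q_{s_j}|\Lambda_{s_j})$.

**Lemma 7.1.** *Each point of $\mathcal C(R)$ is a limit of costs of finite pairs. These can be chosen with $H_j<R(s_j)$ for all $j$ if $R(1)>0$, and with $Q=\Lambda$ otherwise.*

*Proof.* Start from a pair in $\mathcal K(R)$. Round the actions to a fine set $\mathcal A_0$, and set them to zero on a short initial interval. This does not increase the entropies. If $R(1)>0$, mix $Q$ slightly with $\Lambda$ to make the inequalities strict.

Next mix each $\lambda_j$ with the uniform distribution, using a small weight $\epsilon$. The entropies increase by at most $-J\ln(1-\epsilon)$. By continuity of paths, the possible observations up to $s_j$ generate $\sigma(Z_{(s_j)})$. So $\lambda_j$ can be approximated in probability by kernels of the required form, with a common positive lower bound. Finally, approximate the conditional law of the decisions under $Q$ by a positive simple function of $Z$. Costs and entropies converge by bounded convergence. If $R\equiv0$, perform these steps for $\Lambda$ alone. ∎

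Fix such a pair. For a value $f$ of $F$ and $u\in[0,1]^J$, define $\alpha(f,u)$ recursively by letting $\alpha_j$ be the $u_j$-quantile of $\lambda_j$, for a fixed ordering of $\mathcal A_0$. Let $\rho_j(f,u)$ be the ratio $q_j/\lambda_j$ along these decisions. It is a positive step function of $(f,u_1,\dots,u_j)$, and $\int\rho_j\,du_j=1$. Put
$$
\rho_{\le j}:=\prod_{i\le j}\rho_i,\qquad \rho_{>j}:=\prod_{i>j}\rho_i,\qquad \rho:=\rho_{\le J},
$$
$$
\mathsf P:=\operatorname{law}(F)\otimes\mathrm{Leb},\qquad \mathsf Q:=\rho\,\mathsf P.
$$
Under $\mathsf P$, the pair $(f,\alpha(f,u))$ has the law of $(F,A)$ under $\Lambda$. Under $\mathsf Q$, it has their law under $Q$. Also $\mathbb E_{\mathsf Q}\ln\rho_{\le j}=H_j$.

### 7.2 A Coding Estimate

Let $\mathrm d$ denote the bounded Lipschitz distance between laws.

**Lemma 7.2.** *Fix $\gamma>0$. For each $n$, let there be given an integer $\nu$, positive even integers $M_1,\dots,M_J$, a finite subset $\Theta$ of a Euclidean space, and random variables $(F,\eta,G,K)$. Suppose that:*

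* *(a) $\nu\to\infty$ and $M_{j+1}/M_j\to\infty$.*
* *(b) $F$, $\eta$ and $(G,K)$ are independent, $F$ has the law above, $\eta$ is uniform on $[0,1]$, and $|\mathbb E\exp(\mathrm i\,y\cdot K)|\le2/|y|_\infty$ for all $y$.*
* *(c) For each $j$, the proportion of pairs in $\Theta^2$ with $|\theta-\theta'|_\infty<m/M_j$ is at most $\exp(-\nu(H_j+\gamma))$.*

*Put $U_j(\theta):=\tau\big(M_j(\eta+G+\theta\cdot K)\big)$. Let $\hat{\mathsf Q}^\theta$ be the empirical law of $(F,U(\theta))$ over $\nu$ independent copies of $(F,\eta,G,K)$. Then*
$$
\mathbb E\min_{\theta\in\Theta}\mathrm d(\hat{\mathsf Q}^\theta,\mathsf Q)\to0.
$$

The statement holds for every sequence of such data, so the convergence is uniform over them.

*Proof.* Say that a pair $(\theta,\theta')$ has *level* $j\in\{0,\dots,J\}$ if $|\theta-\theta'|_\infty<m/M_i$ holds exactly for $i\le j$.

*Step 1: one and two parameters.* We claim that, uniformly in $\theta$ and in pairs of level $j$,
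$$
(F,U(\theta))\Rightarrow\mathsf P,\qquad
\mathbb E\big[\rho(F,U(\theta))\,\rho_{>j}(F,U(\theta'))\big]\to1. \tag{7.1}
$$
Let $V_i=M_i(\eta+G+\theta\cdot K)$ modulo $2$, and define $V'_i$ with $\theta'$. These variables are independent of $F$. For fixed $h,h'\in\mathbb Z^J$, consider
$$
\mathbb E\exp\big(\mathrm i\pi(h\cdot V+h'\cdot V')\big).
$$
If $h+h'\ne0$, then $\sum_i(h_i+h_i')M_i$ is a nonzero even integer for large $n$. Integration in $\eta$ gives zero. Taking $h'=0$ proves the first assertion.

Suppose that $h+h'=0$ and $h'_i\ne0$ for some $i>j$. Then $\omega:=\sum_ih'_iM_i$ satisfies $|\omega|\ge M_{j+1}/2$ for large $n$. The expectation equals $\mathbb E\exp(\mathrm i\pi\omega(\theta'-\theta)\cdot K)$, which is $O(1/m)$ by (b).

Hence, in every weak limit, $(V'_i)_{i>j}$ is uniform and independent of all the other coordinates. Both $V$ and $V'$ are uniform in the limit, so the jumps of the step functions have probability zero. Integrating first over $(V'_i)_{i>j}$ proves the second assertion.

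*Step 2: moments.* Let $\Pi(\theta)$, $\Pi_{\le j}(\theta)$ and $\Pi_{>j}(\theta)$ be the products of $\rho$, $\rho_{\le j}$ and $\rho_{>j}$ over the $\nu$ samples. Fix $\epsilon>0$ and set
$$
E_\theta:=\big\{\mathrm d(\hat{\mathsf Q}^\theta,\mathsf Q)\le\epsilon,\ \ \Pi_{\le j}(\theta)\le e^{\nu(H_j+\gamma)}\text{ for all }j\big\},
\qquad
\Gamma:=\frac1{|\Theta|}\sum_\theta\Pi(\theta)\mathbf 1_{E_\theta}.
$$
By (7.1), $\mathbb E\Pi(\theta)=e^{o(\nu)}$. Under the probability with density proportional to $\Pi(\theta)$, the samples are independent and their common law tends to $\mathsf Q$. The law of large numbers gives $E_\theta$ probability tending to one under this measure, uniformly in $\theta$. Thus $\mathbb E\Gamma\ge e^{-o(\nu)}$.

For a pair of level $j\ge1$, (7.1) yields
$$
\mathbb E\big[\Pi(\theta)\Pi(\theta')\mathbf 1_{E_{\theta'}}\big]
\le e^{\nu(H_j+\gamma)}\,\mathbb E\big[\Pi(\theta)\Pi_{>j}(\theta')\big]
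=e^{\nu(H_j+\gamma)+o(\nu)}.
$$
For level zero the bound is $e^{o(\nu)}$. Summing over levels and using (c), we obtain $\mathbb E\Gamma^2\le e^{o(\nu)}$.

*Step 3: concentration.* Let $\Delta:=\min_\theta\mathrm d(\hat{\mathsf Q}^\theta,\mathsf Q)$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(\Delta\le\epsilon)\ge(\mathbb E\Gamma)^2/\mathbb E\Gamma^2\ge e^{-o(\nu)}.
$$
One sample changes $\Delta$ by at most $2/\nu$. McDiarmid's inequality therefore forces $\limsup\mathbb E\Delta\le\epsilon$. ∎

### 7.3 The Network

Choose dyadic times $0<s'<s''$ before all observations and decisions. If $R(1)>0$, take them so small that
$$
H_j<R(s_j-s''),\qquad j=1,\dots,J. \tag{7.2}
$$
Put $t'=s'T$, $t''=s''T$ and $t_j=s_jT$. Let $\mu$ be a power of two with $m/(2\ln m)<\mu\le m/\ln m$. With $\kappa:=\lfloor\ln m\rfloor$, set
$$
\zeta(z):=\tau\big(\kappa\max\{-\kappa,\min\{z^1,\kappa\}\}\big).
$$

Each layer has $O(\mu)$ service units and $m_0=m-O(\mu)$ *storage units*. The weights from the features or the preceding storage units into the storage units of layer $l$ are kept free. Their number is $W_1=dm_0$ for the first layer and $W_l=m_0^2$ for the others. Thus $\sum_lW_l\sim W$. Put $p_l:=\lfloor\mu W_l/W\rfloor/\mu$ if $W_l\ge W/\sqrt\mu$, and $p_l:=0$ otherwise. Then $\sum_lp_l\to1$, and $p_l\sim W_l/W$ uniformly over the nonzero $p_l$.

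**The action as memory.** Every action has the form
$$
A_t=\mathsf c(\mathsf h)+\mu^{-1}u\,e_1,
$$
with a *record* $\mathsf h$ and a *register* $u\in[0,1]$. There are three kinds of records.

* The idle record has $\mathsf c=0$.
* The *label* $l\in\{1,\dots,D\}$ has $\mathsf c=-2l\mu^{-1}e_1$.
* A *history* lists the observations and decisions made so far. Number the finitely many histories from one. The $N$-th has $\mathsf c=\alpha+2N\mu^{-1}e_1$, where $\alpha$ is its latest decision, or zero if there is none.

For large $n$, the ranges of $A^1_t$ for different records are at least $1/\mu$ apart. So the register and the indicators of the records extend to continuous piecewise linear functions of $A^1_t$. The first layer can compute them at the next date. Moreover, the action is within $O(D/\mu)\le T^{-2}$ of the current decision.

**The program.**

1. Before $t'$, the record is idle and $u=0$.
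2. At $t'$, the label is $l$ if $\zeta(Z_{s'})$ lies in the $l$-th of consecutive intervals of lengths $p_1,\dots,p_D$, starting at zero. The register becomes $\tau(\mu\zeta(Z_{s'}))$. Both are held until the *reading date* $t_*$, which is $t''+1$ for label $1$ and $t''$ otherwise.
3. At $t_*$, the record becomes the empty history. The register becomes $Y/2$, with $Y$ defined below.
4. At each later date the register $u$ is replaced by $\tau(\mu^Du)$. Observations are added to the history when due. At $t_j$, the decision $\alpha_j$ is the quantile of $\lambda_j$ given by the incoming register.

By (2.2), the register entering date $t_j$ is
$$
U_j=\tau(M_jY),\qquad M_j:=\tfrac12\mu^{D(t_j-t_*-1)}. \tag{7.3}
$$

**Reading the weights.** Let $g_0=\Xi_t$. The storage units are
$$
g_{l,i}=\Big(x_l-i+\sum_k\theta_{l,i,k}\,g_{l-1,k}\Big)^+,\qquad 0\le i<m_0,
$$
with free weights $0\le\theta_{l,i,k}\le\bar\theta:=(m+d)^{-5}$. In terms of the incoming record and register, their control signals are
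$$
x_1=m_0\big(\mu A^1_{t-1}+4-2(t-t'')\big),
$$
$$
x_l=m_0y_l-2m\big(\mathbf 1_{t\ne t''}+\mathbf 1_{\mathsf h\notin\{l,l+1\}}\big),\qquad l\ge2.
$$
Here $y_l=u$ for odd $l$, and $y_l=\zeta(Z_{t/T})$ for even $l$. Put $o_l:=\sum_i\chi_ig_{l,i}$. Define $Y:=o_1$ for label $1$, and $Y:=\sum_{l\ge2}o_l$ for the other labels.

All storage units are bounded by $m^2$, so the free weights contribute at most $m^{-2}$ to any pre-activation. Hence the storage units of a layer $l\ge2$ vanish unless $t=t''$ and the label is $l$ or $l+1$. At the reading date, $x_1=m_0u$ for labels $1$ and $2$, while $x_1\le-m_0$ for the others. So label $1$ activates only the first layer, and a label $l\ge2$ activates only layers $l-1$ and $l$. In the latter case one signal is $m_0u$ and the other is $m_0\zeta(Z_{s''})$.

Suppose the fractional parts of the active signals lie in $[1/m,1-1/m]$. For label $1$, put $i=\lfloor x_1\rfloor$. Then (2.2) gives
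$$
Y=\tau(x_1)+\sum_{i'\le i}\chi_{i'}\,\theta_{1,i'}\cdot\Xi_{t_*}. \tag{7.4}
$$
For a label $l\ge2$, put $i=\lfloor x_l\rfloor$ and $k=\lfloor x_{l-1}\rfloor$. Then
$$
Y=\tau(x_l)+\mathbf 1_{l\ge3}\,\tau(x_{l-1})+\sum_{i'\le i,\ k'\le k}\chi_{i'}\,\theta_{l,i',k'}\big(x_{l-1}-k'+\mathbf 1_{l=2}\,\theta_{1,k'}\cdot\Xi_{t_*}\big). \tag{7.5}
$$
The sums have absolute value at most $2m^{-2}$, so $Y\in[0,2]$.

We call $\beta=(1,i)$, or $\beta=(l,i,k)$, the *address* of the path. Its weight vector $\theta_\beta$ has dimension $d_\beta=d$ in the first case and $d_\beta=1$ in the second. Formulas (7.4) and (7.5) involve only $\theta_\beta$ and the weights of lexicographically earlier addresses.

**Implementation.** The service units of the first layer compute $u$, $\zeta$, and the indicators of the records and of the relevant sets of dates. They also compute the indicators of the label intervals, of the coordinate intervals of the observation grid, and of the quantile intervals for each history. Each of these is a function of a single input. For the last three kinds we use ramps, which are exact outside open intervals of length $1/\mu$ to the left of the endpoints. This takes $O(D\kappa^2)$ units.

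The second layer forms the $O(D)$ conjunctions that determine the new record. It also computes $\tau(\mu\zeta)$ and passes on $u$ and $o_1/2$. Each of these three candidates for the register is switched off when it is not needed. To do so, subtract from the pre-activations a polynomially large multiple of the indicators of the failed date and record conditions. The held register $u$ uses one such copy for label $1$ and one for the other labels.

For step 4, the first layer uses $O(\mu)$ units to compute the function of $A^1_{t-1}$ that equals $\tau(\mu u)$ on histories and zero elsewhere. It is continuous because $\mu$ is even. Every further layer applies $\tau(\mu\,\cdot)$. Results and partial sums of the $o_l$ reach the output through the identity $y=y^+-(-y)^+$.

Thus $O(\mu)$ service units per layer suffice for every $D\ge2$. All weights other than the free ones are dyadic, of size $m^{O(1)}$, and have $O(\ln m)$ binary digits. They are admissible for large $n$.

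### 7.4 Proof of Theorem 5.1

By Theorem 6.3, Lemma 7.1 and the compactness of $\mathcal C(R)$, it suffices to approximate the costs of our finite pair, with probability tending to one. Fix $\epsilon>0$. Refine $F$ so that $\ell(\alpha,Z)$ is within $\epsilon$ of a function of $(\alpha,F)$, for each of the finitely many decision sequences $\alpha$.

*Step 1: independent digits.* The law of $(F,\zeta(Z_{s'}),\zeta(Z_{s''}))$ converges in total variation to $\operatorname{law}(F)\otimes\mathrm{Leb}^{\otimes2}$. Indeed, on each event $\{F=f\}$, the pair $(Z^1_{s'},Z^1_{s''})$ has a density. If this density is continuous with compact support, its image under multiplication by $\kappa$ modulo $2$ has a density given by Riemann sums. These converge uniformly to a constant. The general case follows by approximation in $L^1$, and the clipping has vanishing probability.

Couple each path, independently, with an ideal triple having this product law. The coupling fails with probability $o(1)$. Define the label, the address, $Y$ and $U$ of the ideal path by the program and by (7.3)–(7.5), without restricting the fractional parts.

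The label, $u$ and $\zeta(Z_{s''})$ of an ideal path are independent, and the last two are uniform. So each address in use has probability $(1+o(1))d_\beta/W$, uniformly. Given the address and the earlier weights,
$$
Y=\eta+G+\theta_\beta\cdot K,\qquad \eta=\tau(x_l),
$$
where
$$
K=\chi_i\,\Xi_{t_*}\quad(l=1),\qquad
K=\chi_i\big(x_{l-1}-k+\mathbf 1_{l=2}\,\theta_{1,k}\cdot\Xi_{t_*}\big)\quad(l\ge2).
$$
The pair $(G,K)$ depends only on $x_{l-1}$ and the features. Both $\eta$ and $x_{l-1}-k$ are uniform on $[0,1]$, and $|\chi_i|\ge1$. Hence condition (b) of Lemma 7.2 holds.

*Step 2: choosing the weights.* Suppose $R(1)>0$. Replacing $b$ by $\min\{b,\lceil TD\log_2m\rceil\}$ leaves $R$ unchanged, so we may take $b$ finite. Let
$$
\Theta_\beta:=\big(2^{-b}\mathbb Z\cap[0,\bar\theta]\big)^{d_\beta}.
$$
We have $(W/n)\ln M_j\to r(s_j-s'')$ and $W\ln m=o(n)$. The proportion of pairs in condition (c) is therefore at most
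$$
\Big(\frac{2m/M_j+2^{-b}}{\bar\theta}\Big)^{d_\beta}
=\exp\Big(-\frac{d_\beta n}W\big(R(s_j-s'')+o(1)\big)\Big).
$$
By (7.2), there is $\gamma\in(0,1)$ with $(1+\gamma)(H_j+\gamma)<R(s_j-s'')$ for all $j$.

Call an address *typical* if its number $\nu$ of training paths lies between $(1-\gamma)d_\beta n/W$ and $(1+\gamma)d_\beta n/W$. Since $n/W\to\infty$, Chebyshev's inequality shows that the expected fraction of paths without a typical address tends to zero. For typical addresses, conditions (a) and (c) hold uniformly.

Condition on all addresses and visit them in lexicographic order. At a typical address, choose the minimizer in Lemma 7.2. At any other, choose zero. The earlier weights are functions of other paths, so they are independent of the paths at the current address. Later weights do not affect these paths. Lemma 7.2 thus applies at every typical address. By convexity of $\mathrm d$, the empirical law of $(F,U)$ over the ideal training paths converges in probability to $\mathsf Q$.

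If $R\equiv0$, set all free weights to zero. The same conclusion, with $\mathsf Q=\mathsf P$, follows from the first assertion of (7.1) and the law of large numbers. That assertion uses only the offset $\eta$. It also shows that $(F,U)\Rightarrow\mathsf P$ on a fresh ideal path, uniformly over all choices of the free weights.

*Step 3: the actual network.* The actions of the network are within $T^{-2}$ of the step control $\alpha(F,U)$, unless one of the following occurs.

* The coupling fails or no label is assigned.
* The label or an observation falls on a ramp, or the fractional part of an active signal is outside $[1/m,1-1/m]$.
* Some $U_j$ is within $1/\mu$ of a quantile endpoint.

The first two events have probability $o(1)$ and do not depend on the free weights. The third has vanishing frequency in sample and vanishing probability out of sample, because $\mathsf Q$ and $\mathsf P$ have densities. For the same reason, the jumps of $\alpha(f,\cdot)$ are negligible under both limits. With (3.1), we conclude that the constructed network $a$ satisfies
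$$
|L_n(a)-\mathbb E_Q\ell|\le3\epsilon,\qquad |v(a)-\mathbb E_\Lambda\ell|\le3\epsilon
$$
with probability tending to one. ∎

## 8 Conclusions

For wide networks and frequent rebalancing, empirical risk minimization solves an identifiable control problem, that of an insider with the budget $\min\{rs,\bar r\}$. Each weight releases $\ln m$ nats at every layer and every date, until its digits are used up, and the $n$ training paths share this information. The same budget determines all attainable combinations of in-sample and out-of-sample cost. Any positive budget makes training inconsistent for a well-posed problem in which foresight has value.

The theorem concerns the whole hypothesis space and its global minimizers, in exact arithmetic. Theorem 6.3 applies to every training algorithm, but we do not claim that gradient descent finds the networks of Section 7. Three cases remain open: networks that see wealth but not their previous action, separate networks for each date, and a number of dates that is polynomial in the width.
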